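# Fitting One 2-Token Attention Head with Polynomially Many Heads Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper "Training a 2-token attention is NP-hard" shows that it is hard to fit data with a single attention head. We show that giving the trainer many more heads than the data require does not remove the hardness. There is a constant $c_0>0$ such that, for every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish two kinds of datasets of $N$ two-token samples. In the first, one scalar head matches every target to within $2^{-N}$. In the second, no single layer of $N^{c_0}$ heads with a linear readout explains more than an $\varepsilon$ fraction of the variance of the last-token targets. The heads may use softmax or hardmax, with arbitrary dimensions and real weights, and their number may exceed any fixed power of the token dimension. For three tokens and bias-free softmax heads, we prove the same hardness for an exact fit by one head versus no exact fit by $N^{1-\varepsilon}$ heads. This exponent is optimal. Both reductions use token entries with $\mathrm{poly}(N)$ bits.

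## 1 Introduction

Blum and Rivest (1988) proved that training a 3-node network is NP-complete. They also observed that a suitably enlarged network can be trained in polynomial time. This has become the standard reply to hardness theorems for training: practical models are much larger than the smallest model that fits the data.

Anonymous (2027) recently proved the analogue of the Blum–Rivest theorem for attention. Fitting one head to two-token sequences is NP-hard, even up to a small constant mean squared loss. The same reply applies, since the trainer gets only one head. Does training become tractable with $n^{2}$ heads, or $n^{100}$, where $n$ is the token dimension?

We show that no such polynomial suffices for a single layer with a linear readout, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Suppose one scalar head reproduces $N$ two-token samples to $N$ bits. It is still hard to find $N^{c_0}$ heads that beat the best constant predictor by a fixed fraction (Theorem 1). The same datasets give hardness for two ReLUs against one-hidden-layer networks of width $N^{c_0}$ (Corollary 1). For exact fitting with three tokens and bias-free softmax heads, hardness extends to $N^{1-\varepsilon}$ heads (Theorem 2), while more than $N$ heads are never needed.

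The difficulty is that a dataset constrains only the sum of the heads. Different heads can serve different clauses, and their errors can cancel. Our samples therefore test each constraint along many attention directions at once. These directions separate the heads into clusters, and each cluster must satisfy every constraint by itself. A cluster with nonzero total value then encodes a satisfying assignment. Most of the analysis goes into making this argument work with no bound on the weights.

### 1.1 Related work

The closest work is Anonymous (2027). We take from it the model, the use of 1-in-3-SAT, and the idea of encoding constraints by linear relations among tokens. It compares one head with one head, and its softmax mean squared loss gap is about $10^{-9}$.

For ReLU networks, Goel et al. (2021) prove NP-hardness when the fitted network has the same width as the network that labels the data. Training becomes easy when the width is comparable to the sample count (Livni et al., 2014; Boob et al., 2018). Our results concern the range in between. In classification, Alekhnovich et al. (2008) and Khot and Saket (2011) prove hardness of learning an intersection of two halfspaces with any constant number of halfspaces. Cryptographic lower bounds apply to all hypotheses, but their superpolynomial bounds use a growing number of units in the labeling network (Daniely & Vardi, 2021; Tiegel, 2024).

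For attention, Rajaraman et al. (2026) bound the number of heads needed to represent Boolean functions. Back de Luca and Fountoulakis (2026) show that one extra head can make certification from examples much harder. Neither result concerns the time needed to find a fit.

Several of our tools have earlier sources. Reading a unit's weights from a jump across its hyperplane is familiar from model extraction (Carlini et al., 2020). Lemma 9 is a real-exponent version of an estimate of Nazarov (1993). Section 4 adapts the hitting sets of Heintz and Schnorr (1980), and separates sigmoids by their poles as in Fefferman (1994).

### 1.2 Scope of the hardness results

Our reductions always map satisfiable formulas to yes-instances. They map unsatisfiable formulas to no-instances with probability at least $2/3$.

The fitting head has weights in $[-1,1]$, but token entries have $\mathrm{poly}(N)$ bits. The yes-case of Theorem 1 has error at most $2^{-N}$ and need not be exact. By contrast, the single-head reductions of Anonymous (2027) are deterministic, use bounded tokens, and have exact yes-instances. Our lower bounds do not cover an attention layer followed by a nonlinear block.

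## 2 Model and decision problems

### 2.1 Multi-head attention layer

A sample is a matrix $X\in\mathbb Q^{n\times p}$ whose columns are tokens. A *layer* computes

$$\sum_h W_V^{h}X\,\mathrm{softmax}\big(X^\top (W_Q^{h})^\top W_K^{h}X\big),$$

where softmax acts on columns and each $W_V^h$ is a row vector. Heads of any value dimension, followed by a linear readout to one scalar, have this form. The query and key dimensions are unrestricted. A head is *scalar* if they equal one. Hardmax is the limit of softmax as the scores are scaled to infinity.

An *extended layer* may also have query, key and value biases, additive positional encodings, and an additive term that depends only on the current token. This last term covers a residual connection and an output bias.

### 2.2 Fitting problems

Each sample $X_t$ has a scalar target $y_t$ for its last position. Let $L$ be the total squared error, and let $L_0=\sum_{t=1}^N y_t^2$. We consider two promise problems, each with a budget of heads.

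**Problem** (WIDE-APPROXIMATE-FIT).

**Input:** $N$ two-token samples with targets in $\{-1,0,1\}$.

**Output:** *Yes* if one scalar head matches every target to within $2^{-N}$. *No* if every extended layer within the budget has $L\ge(1-\varepsilon)L_0$.

**Problem** (WIDE-EXACT-FIT).

**Input:** $N$ three-token samples with targets in $\{0,1\}$.

**Output:** *Yes* if one scalar softmax head has $L=0$. *No* if no softmax layer within the budget has $L=0$.

Our fitting heads give the same output at every position. Both theorems therefore also hold when the target is repeated at every position, with the loss ratio $1-\varepsilon$ replaced by $(1-\varepsilon)/2$.

### 2.3 Heads beyond the sample count

**Proposition 1.** *Any loss attained by a layer on $N$ samples is attained by a layer with at most $N$ heads.*

*Proof.* The last outputs of each head form a vector in $\mathbb R^N$. Keep heads whose vectors are a basis of the span, and rescale their value rows to obtain the original sum. □

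### 2.4 Source problem: 1-in-3-SAT

Let $\phi$ have $d$ variables and $m$ clauses of three literals. It is NP-complete to decide whether some assignment makes exactly one literal true in each clause (Schaefer, 1978).

Put $D=d+1$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^D$. Write an assignment as $z=(1,z_1,\dots,z_d)$ with $z_i=\pm1$. Define

$$g_{i,b}=e_0+be_i\quad(b=\pm1),\qquad g_j=e_0+b_1e_{i_1}+b_2e_{i_2}+b_3e_{i_3},$$

where clause $j$ has variables $i_1,i_2,i_3$ with signs $b_1,b_2,b_3$. Then $z\cdot g_{i,b}=0$ unless $z_i=b$. Also, $z\cdot g_j=0$ if clause $j$ has exactly one true literal, and $|z\cdot g_j|\ge2$ otherwise.

## 3 Approximate fitting with many heads is NP-hard

**Theorem 1** (Two tokens). *There is an absolute constant $c_0>0$ such that, for every fixed $\varepsilon\in(0,1)$, WIDE-APPROXIMATE-FIT with a budget of $N^{c_0}$ heads is NP-hard under randomized reductions, for both softmax and hardmax. For every fixed $k$, this holds on datasets with $N^{c_0}\ge n^k$, targets of mean zero, and $L_0/N\ge\varepsilon/8$. Token entries have $\mathrm{poly}(N)$ bits, and the fitting head has weights in $\{-1,0,1\}$.*

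### 3.1 The reduction

Fix an integer $H\ge2d+m+3$ that is also sufficiently large in terms of $\varepsilon$. The reduction runs in time $\mathrm{poly}(H)$. Constants in $O(\cdot)$ are absolute.

Set $n=2D+1$. Every sample has the form

$$X(g,r)=[(1,g,r),\ (1,0,0)],\qquad g,r\in\mathbb Q^D.$$

Let $\sigma(u)=1/(1+e^{-u})$. The last output of a head is the second token's value, plus the value difference times $\sigma$ of the score difference. Both differences are affine in $(g,r)$, because the second token is fixed. Hence an extended softmax layer with fewer than $H$ heads computes a *gated sum*

$$F(g,r)=\sum_{h=1}^H\big(a_h(g)+u_h\cdot r\big)\,\sigma\big(c_h(g)+w_h\cdot r\big),\tag{1}$$

where $a_h,c_h$ are affine and one term holds the constant. The restriction $t\mapsto F(g,tr)$ is a *ray function*

$$f(t)=\sum_h(a_h+a_h't)\,\sigma(c_h+\lambda_ht).\tag{2}$$

Put

$$\tau=H^{-3},\quad \delta=H^{-5},\quad \mu=H^{-10},\quad \rho=\frac1{10D},\quad \Lambda=2^{30H}.$$

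The following lemma, proved in Appendix A, is the only random step.

**Lemma 1** (Sampling). *In time $\mathrm{poly}(H)$ one can sample lists of rational points $S\subset[-1,1]^D$ and $T\subset[1,2]$ that, with probability at least $2/3$, have both properties below.*

- **(S)** *For all $u\ne0$ and $a\in\mathbb R$, at most a $2\tau$ fraction of $s\in S$ satisfy $|u\cdot s+a|<\tau\|u\|_\infty$.*
- **(T)** *For every ray function $f$ with $H+1$ terms, the fraction of $t\in T$ with $|f(t)|>1$ is within $1/H$ of the measure of $\{t\in[1,2]:|f(t)|>1\}$.*

Let $\mathcal R_{i,b}$ consist of the *probes*

$$-(1-\theta)e_0-\theta be_i+\rho s+\xi e_l,$$

where $\theta\in\mu\mathbb Z\cap[0,1]$, $s\in S$, $\xi\in\mu\mathbb Z\cap[-\frac25,\frac25]$ and $0\le l\le d$. Let $\mathcal R$ be the union of these sets, and let $\mathcal R_+$ be the list $(e_0+\rho s)_{s\in S}$. All these vectors have $\|r\|_1\le2$. For every assignment $z$,

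$$z\cdot r\le-\tfrac12\ \text{ if } r\in\mathcal R_{i,b}\text{ and }z_i=b,\qquad z\cdot r\ge\tfrac12\ \text{ if }r\in\mathcal R_+.\tag{3}$$

The sample count $N$ will not depend on the next four numbers, so we may set

$$A=N^3,\qquad \eta=2^{-2N},\qquad K=1+\frac{8A}{\eta\tau},\qquad Q=\frac{4K\Lambda^2}{\mu}.$$

Let $\mathcal B=\{Q^{2\ell}:1\le\ell\le H^2\}$. For every pair $(g,r)$ in the table, include the samples

$$X\big(g+\eta s',\ 2^\nu tBr\big),\qquad s'\in S,\quad B\in\mathcal B,\quad t\in T,\quad \nu=0,\dots,30H-1.$$

| Group | $g$ | $r$ | Target |
|---|---|---|---|
| 1 | $Ag_{i,b}$ | $\mathcal R_{i,b}$ | $0$ |
| 2 | $0,\ Ag_1,\dots,Ag_m$ | $\mathcal R$ | $0$ |
| 3 | $\pm e_0$ | $\mathcal R_+$ | $\pm1$ |
| 4 | $\pm e_0$ | $-\mathcal R_+$ | $0$ |

Let $\mathcal G$ be the set of vectors $g$ in the table, so $|\mathcal G|\le H$. Let $N_0$ be the number of samples so far, and put $U=HN_0$ and $J=\lceil2/\varepsilon\rceil$.

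Group 5 consists of repetitions. Each tuple $(s',B,r,t)\in S\times\mathcal B\times\mathcal R_+\times T$ determines, at $\nu=0$, two samples of Group 3 with probe $r$ and two of Group 4 with probe $-r$. Add $U$ copies of each of the former and $JU$ copies of each of the latter. If there are $I$ tuples, then

$$N=N_0+2(1+J)UI,\qquad 2UI\le L_0\le(1+1/H)\,2UI.\tag{4}$$

The targets have mean zero, and $L_0/N\ge\varepsilon/8$. Moreover, $H\le N\le H^{C_0}$ for an absolute constant $C_0$, and all entries have $\mathrm{poly}(N)$ bits.

### 3.2 Soundness

Assume that (S) and (T) hold and that $\phi$ is unsatisfiable. Fix a gated sum $F$ with $L\le L_0$. Then

$$|F|\le1+\sqrt N\le N\quad\text{on every sample.}\tag{5}$$

We first replace $F$ by a step function of the probe. We then isolate clusters of its terms and show that no cluster contributes to the targets.

Call a term of (2) *slow* if $|\lambda_h|\le\Lambda^{-2}$. Call it *fast* if $|\lambda_h|\ge\Lambda$ and $|c_h+\lambda_ht|\ge\Lambda/2$ throughout $[1,\Lambda]$. When every term is slow or fast, define the *plateau value*

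$$f_*=\sum_{\text{slow}}a_h\sigma(c_h)+\sum_{\text{fast}}a_h\mathbf 1[c_h+\lambda_h>0].$$

**Lemma 2** (Plateau Lemma). *Let $f$ be a ray function with $H$ terms, each slow or fast. Suppose $|f(2^\nu t)|\le N$ for all $t\in T$ and $\nu=0,\dots,30H-1$. Then $|f(t)-f_*|\le2^{-H}N$ for all but a $3/H$ fraction of $t\in T$. In particular, $|f_*|\le2N$.*

The coefficients $a_h,a_h'$ are unbounded, so the terms cannot be estimated one at a time. Appendix B gives the proof.

For each $h$ with $w_h\neq0$, put $p_h=\pm w_h/\|w_h\|_\infty$. Join $h$ and $h'$ if $\|p_h-p_{h'}\|_\infty<\delta$ or $\|p_h+p_{h'}\|_\infty<\delta$. Call the connected components *clusters*. Choose a spanning tree of each cluster, and choose the signs so that $\|p_h-p_{h'}\|_\infty<\delta$ on tree edges. Each cluster then has diameter less than $H\delta$.

Call $r$ *clear* if $\|r\|_1\le2$ and $|p_h\cdot r|\ge\mu$ for all $h$ with $w_h\ne0$.

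**Lemma 3** (Scale Lemma). *For all but a $4/H$ fraction of pairs $(s',B)\in S\times\mathcal B$, there are a function $\Phi:\mathcal G\to\mathbb R$ and affine functions $\beta_h$ with the following property. For every $g\in\mathcal G$ and every clear $r$, each term of $t\mapsto F(g+\eta s',tBr)$ is slow or fast, and the plateau value is*

$$\Pi(g,r)=\Phi(g)+\sum_{h:\,w_h\neq0}\beta_h(g)\,\mathrm{sgn}(p_h\cdot r).\tag{6}$$

*Proof.* Let $\alpha_h$ be the linear part of $c_h$. By (S), all but a $2\tau H^2=2/H$ fraction of $s'$ satisfy

$$|c_h(g+\eta s')|\ge\eta\tau\|\alpha_h\|_\infty\quad\text{for all $h$ and all }g\in\mathcal G.$$

Fix such an $s'$, and put $n_h=|c_h(\eta s')|$. Changing $g$ within $\mathcal G$ changes $c_h$ by at most $8A\|\alpha_h\|_\infty$. Therefore

$$n_h/K\le|c_h(g+\eta s')|\le Kn_h\qquad(g\in\mathcal G).$$

Put $\omega_h=B\|w_h\|_\infty$. For each $h$, at most two values $B\in\mathcal B$ place $\omega_h$ in $(1/Q,Q)\cup(n_h/Q,Qn_h)$. Discard these values, which form at most a $2/H$ fraction of $\mathcal B$.

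For clear $r$, term $h$ has offset $c=c_h(g+\eta s')$ and slope $\lambda=Bw_h\cdot r$, with $\mu\omega_h\le|\lambda|\le2\omega_h$. There are three cases, and the case does not depend on $g$ or $r$.

1. If $\omega_h\le1/Q$, the term is slow. Its contribution to the plateau value does not depend on $r$.
2. If $Q\le\omega_h\le n_h/Q$, then $\Lambda\le|\lambda|\le|c|/(2\Lambda^2)$. The term is fast, and its gate has the sign of $c$. Its contribution again does not depend on $r$.
3. If $\omega_h\ge Q\max(1,n_h)$, then $|\lambda|\ge\Lambda$ and $|c|\le|\lambda|/2$. The term is fast and contributes $\frac12a_h(g+\eta s')\,(1+\mathrm{sgn}(w_h\cdot r))$.

In the third case take $\beta_h(g)=\pm\frac12a_h(g+\eta s')$, with the sign used for $p_h$. Otherwise take $\beta_h=0$. Collect the remaining contributions in $\Phi$. □

**Lemma 4** (Cluster Lemma). *Let $\Gamma(r)=\gamma+\sum_h\gamma_h\,\mathrm{sgn}(p_h\cdot r)$ with real coefficients. Let $C$ be a cluster, let $p$ be one of its vectors, and let $(i,b)$ satisfy $b\,(p\cdot e_0)(p\cdot e_i)\le0$. If $|\Gamma(r)|\le Y$ for every clear $r\in\mathcal R_{i,b}$, then*

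$$\Big|\sum_{h\in C}\gamma_h\Big|\le|C|\,Y.$$

*Proof.* We find a line of probes that crosses the hyperplanes of $C$ away from all the other hyperplanes.

Let $r_0=-(1-\theta)e_0-\theta be_i$. By the sign condition, $p\cdot r_0$ vanishes for some $\theta\in[0,1]$. Rounding $\theta$ to $\mu\mathbb Z$ gives

$$|p_h\cdot r_0|\le2\mu+H\delta\le1/20\qquad(h\in C).$$

Choose $l$ with $|p\cdot e_l|=1$. For $h\in C$, the coordinates $p_{h,l}$ have a common sign and magnitude at least $1/2$.

For $h\in C$ and $h'\notin C$, put $u=p_{h'}-\kappa p_h$, where $\kappa=p_{h',l}/p_{h,l}$. Then $\|u\|_\infty\ge\delta/2$. Otherwise $\big||\kappa|-1\big|<\delta/2$, so $\|p_{h'}-\mathrm{sgn}(\kappa)p_h\|_\infty<\delta$, and $h'$ would belong to $C$. There are at most $H^2$ such pairs. By (S), some $s\in S$ satisfies

$$|u\cdot(r_0+\rho s)|\ge\rho\tau\delta/2\ge5\mu$$

for all of them.

Consider the line $r(\xi)=r_0+\rho s+\xi e_l$. For $h\in C$, let $\xi_h$ solve $p_h\cdot r(\xi_h)=0$. Then $|\xi_h|\le3/10$. Since $u\cdot e_l=0$, we have $|p_{h'}\cdot r(\xi_h)|\ge5\mu$ for every $h'\notin C$. Consequently $|p_{h'}\cdot r(\xi)|\ge\mu$ throughout

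$$\bigcup_{h\in C}[\xi_h-4\mu,\ \xi_h+4\mu].$$

In each component of this union, choose a point of $\mu\mathbb Z$ within $\mu$ of each end. These two points are at least $3\mu$ from every $\xi_h$, so they give clear probes in $\mathcal R_{i,b}$. Between them, exactly the signs with $h\in C$ and $\xi_h$ in the component change, all in the same direction. The sum of these $\gamma_h$ therefore has magnitude at most $Y$. There are at most $|C|$ components. □

Fix a pair $(s',B)$ for which Lemma 3 holds. Let $v_C\in\mathbb R^D$ be the linear part of $\sum_{h\in C}\beta_h$.

**Lemma 5** (Clause Lemma). *We have $\sum_C|v_C\cdot e_0|\le8/H$.*

*Proof.* Fix $C$ and one of its vectors $p$, and write $v=v_C$. For each $i$, choose $b_i$ with $b_i(p\cdot e_0)(p\cdot e_i)\le0$.

By (5) and Lemma 2, $|\Pi(g,r)|\le2N$ for every pair in Groups 1 and 2 with $r$ clear. Lemma 4 gives

$$\Big|\sum_{h\in C}\beta_h(g)\Big|\le2N|C|\qquad\text{for }g=0,\ Ag_{i,b_i},\ Ag_j.$$

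Subtract the case $g=0$ and divide by $A$. With $\zeta=4N|C|/A$, we obtain

$$|v_0+b_iv_i|\le\zeta\quad\text{for all }i,\qquad |v\cdot g_j|\le\zeta\quad\text{for all }j.$$

Define an assignment by $z_i=-b_i$, so that $|v_i-z_iv_0|\le\zeta$. It violates some clause $j$. For this clause,

$$2|v_0|\le|v_0\,z\cdot g_j|\le|v\cdot g_j|+3\zeta\le4\zeta.$$

Summing over clusters gives at most $8NH/A\le8/H$. □

**Lemma 6** (Soundness). *Every gated sum with $H$ terms has $L\ge(1-\varepsilon)L_0$.*

*Proof.* It suffices to consider $F$ as above. Keep the pair $(s',B)$ fixed. By (S), all but a $2\tau H$ fraction of $r\in\mathcal R_+$ satisfy $|p_h\cdot r|\ge\rho\tau$ for every $h$ with $w_h\neq0$. For such $r$, both $r$ and $-r$ are clear.

Along a tree edge, $p_h\cdot r$ changes by less than $2\delta\le2\rho\tau$. Its sign is therefore constant on each cluster. By (6) and Lemma 5,

$$\Pi(e_0,r)-\Pi(-e_0,r)-\Pi(e_0,-r)+\Pi(-e_0,-r)=4\sum_C\pm\,v_C\cdot e_0=O(1/H).$$

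For $t\in T$, put

$$\Delta_\pm=\tfrac12\big[F(e_0+\eta s',\pm tBr)-F(-e_0+\eta s',\pm tBr)\big].$$

Groups 3 and 4 allow us to apply Lemma 2 to all four rays. Since $2^{-H}N=O(1/H)$, we get $\Delta_+-\Delta_-=O(1/H)$ for all but a $12/H$ fraction of $t$.

This estimate thus holds for a $1-O(1/H)$ fraction of the $I$ tuples. The Group 5 samples of each such tuple contribute at least

$$2U\big[(1-\Delta_+)^2+J\Delta_-^2\big]\ \ge\ 2U\frac{J}{J+1}(1-\Delta_++\Delta_-)^2$$

to the loss, by Cauchy–Schwarz. Now (4) gives $L\ge(1-O(1/H))(1-\varepsilon/2)L_0\ge(1-\varepsilon)L_0$. □

### 3.3 Completeness

**Lemma 7** (Completeness). *If $\phi$ is satisfiable, one scalar head matches every target to within $2^{-N}$, for either softmax or hardmax.*

*Proof.* For a satisfying assignment $z$, define

$$W_K=(1,0,0),\qquad W_V=(0,z^\top,0),\qquad W_Q=(0,0,z^\top).$$

Both softmax outputs on $X(\tilde g,\tilde r)$ equal $(z\cdot\tilde g)\,\sigma(z\cdot\tilde r)$.

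In Group 2, and in Group 1 when $z_i\ne b$, we have $|z\cdot\tilde g|\le\eta D$. In Group 4 and the rest of Group 1, (3) gives $z\cdot\tilde r\le-Q^2/2$. In Group 3, $z\cdot\tilde r\ge Q^2/2$, and $z\cdot\tilde g$ is within $\eta D$ of the target. Every error is therefore at most

$$\eta D+(2A+1)e^{-Q^2/2}\le2^{-N}.$$

For hardmax the second term is absent. □

*Proof of Theorem 1.* Take $c_0=1/(2C_0)$, so that $N^{c_0}<H$. Choose $H$ polynomial in $d+m$ and at least $n^{k/c_0}$. Lemmas 6 and 7 prove the softmax case. A hardmax layer is a pointwise limit of softmax layers with the same number of heads, so the loss bound holds for it too. □

### 3.4 Two ReLUs against polynomial width

**Corollary 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard under randomized reductions to distinguish the following cases for $N$ rational inputs with $\mathrm{poly}(N)$-bit entries and targets in $\{-1,0,1\}$.*

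- *A difference of two ReLUs matches every target to within $2^{-N}$.*
- *Every one-hidden-layer network with a linear output and at most $N^{c_0}$ ReLU or sigmoid units, with arbitrary real weights and biases, has $L\ge(1-\varepsilon)L_0$.*

*Proof.* Use the pairs $(\tilde g,\tilde r)$ as inputs. A sigmoid unit is a term of (1), and $[u]_+=\lim_{q\to\infty}u\,\sigma(qu)$, so Lemma 6 applies.

For completeness, use $[z\cdot(\tilde r+\tilde g)]_+-[z\cdot\tilde r]_+$. Its magnitude is at most $|z\cdot\tilde g|$. On samples with $|z\cdot\tilde r|\ge Q^2/2$, it equals the hardmax output. These two facts cover all the cases in Lemma 7. □

## 4 Exact fitting is NP-hard almost up to the sample count

A third token lets two opposite values cancel exactly while their total attention weight varies freely. This gives exact yes-instances and the optimal exponent.

**Theorem 2** (Three tokens). *For every fixed $\varepsilon\in(0,1)$, WIDE-EXACT-FIT with a budget of $N^{1-\varepsilon}$ bias-free softmax heads is NP-hard under randomized reductions. Tokens are integer vectors with $O(N)$-bit entries, and the fitting head has weights in $[-1,1]$.*

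By Proposition 1, the minimum number of heads that fits a dataset is at most $N$ whenever it is finite.

### 4.1 The reduction

Again let $n=2D+1$, and let $H\ge2d+m+3$ be sufficiently large. Put $o=(1,0,0)$ and $o'=(1,e_0,0)$. Include the samples $[o,o,o]\mapsto0$ and $[o',o',o']\mapsto1$.

All other samples have third token $o$ and target $0$. They come from $2d+m+1$ families, each parametrized by $a=(\gamma,\lambda,r)\in\mathbb R^{D+2}$.

| Family | First token | Second token |
|---|---|---|
| Literal $(i,b)$ | $(1,\ \gamma g_{i,b},\ r+\lambda g_{i,-b})$ | $(1,\ -\gamma g_{i,b},\ r)$ |
| Clause $j$ | $(1,\ \gamma g_j,\ r)$ | $(1,\ \gamma g_j,\ r)$ |
| Unit | $(1,\ \gamma e_0,\ r+e_0)$ | $(1,\ -2\gamma e_0,\ r)$ |

Put $P=2nH$ and $G=2^{5H}$. From each family, draw $3P$ independent samples with $a$ uniform in $\{1,\dots,G\}^{D+2}$. Then $N=O((d+m)^2H)$. Taking $H$ to be a large enough power of $d+m$ gives $H\ge N^{1-\varepsilon}$.

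### 4.2 Soundness

Write the value of $(1,g,r)$ under head $h$ as $b_h+v_h\cdot g+u_h\cdot r$. Write its score in the column of $o$, minus the score of $o$, as $\alpha_h\cdot g+w_h\cdot r$.

**Lemma 8** (Identity Lemma). *With probability at least $2/3$, every layer of $H$ heads that fits the dataset has last output identically zero on each family.*

*Proof.* Fix a family. Call a real layer *bad* if its last output is not identically zero on the family.

First fix one bad layer. After clearing denominators, its output is a sum of at most $3^H$ exponentials of linear forms in $a$, with affine coefficients. Along any coordinate line it is identically zero or, by Rolle's theorem, has fewer than $2\cdot3^H$ zeros. Start at a point where it is nonzero, and replace the coordinates by random ones in turn. It follows that the output vanishes at a random sample with probability at most $q=2n3^H/G$.

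Next, describe layers by $b_h$, $v_h$, $u_h$ and the entrywise exponentials of $\alpha_h,w_h$. These are at most $P$ coordinates. At a sampled point $a$, the exponentiated scores are Laurent monomials in these coordinates, with exponents of magnitude at most $3G$. Clearing denominators turns the fitting condition into a polynomial equation $f_a=0$ of degree at most $\Delta=7nHG$.

Suppose a bad layer satisfies all $3P$ equations. Begin with the whole complex coordinate space. While some sampled $f_a$ does not vanish on the current variety, intersect with $\{f_a=0\}$ and keep an irreducible component containing the layer. Each step lowers the dimension. After at most $P$ steps, we reach a variety that contains a bad layer and on which all the equations hold.

There are at most $(6P)^P$ possible sequences of sample indices in this process. For each sequence, Bézout's inequality gives at most $\Delta^P$ candidate varieties, and they depend only on the indexed samples. Condition on those samples, and fix one bad layer in each candidate that contains one. This layer satisfies the remaining equations, at least $2P$ of them, with probability at most $q^{2P}$. The failure probability is thus at most

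$$(6P\Delta q^2)^P\le\big(336\,H^6(9/32)^H\big)^P\le2^{-H}.$$

There are at most $H$ families. □

Suppose that the event of Lemma 8 holds and that a layer of $H$ heads fits the dataset. On each family, its output is a linear combination of $1,\gamma,\lambda,r_0,\dots,r_d$ whose coefficients are quotients of sums of exponentials. Functions of the form (monomial) $\times\exp$(linear form) are linearly independent. After clearing a common denominator, it follows that the coefficient of $\gamma$ vanishes identically.

Set $\gamma=0$ in this coefficient. For a literal family, also differentiate at $\lambda=0$. Group heads by their vector $w_h$, and put $V_w=\sum_{h:\,w_h=w}v_h$. The three kinds of family give, for all $r$,

$$\sum_w\frac{(V_w\cdot g_{i,b})(w\cdot g_{i,-b})}{2+e^{-w\cdot r}}=0,\qquad
\sum_w\frac{V_w\cdot g_j}{2+e^{-w\cdot r}}=0,\qquad
\sum_w\frac{(V_w\cdot e_0)(e^{w\cdot e_0}-2)}{1+e^{w\cdot e_0}+e^{-w\cdot r}}=0.\tag{7}$$

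Functions $1/(k_w+e^{-w\cdot r})$ with distinct $w$ and $k_w>1$ are linearly independent. To see this, restrict a nontrivial relation to a line $r=tx$ on which the slopes $\omega=w\cdot x$ are distinct. A nonzero constant alone cannot vanish, so the relation has a term with $\omega\ne0$. Choose one with $|\omega|$ largest. It has a pole at $t=-(\log k_w+\pi\mathrm i)/\omega$. Terms with smaller $|\omega|$ have no pole this close to the real axis. The poles of a term with slope $-\omega$ have real part of the opposite sign. Hence this pole cannot cancel.

Every numerator in (7) is therefore zero. The first two samples give $\sum_wV_w\cdot e_0=1$, so some $w$ has $V_w\cdot e_0\ne0$. The third identity gives $w\cdot e_0=\log2$.

For each $i$, we have $w\cdot g_{i,1}+w\cdot g_{i,-1}=2\log2\neq0$. The first identity then gives $V_w\cdot g_{i,b}=0$ for some sign $b$. Thus $V_w=(V_w\cdot e_0)\,z$ for an assignment $z$. By the second identity, $z$ satisfies every clause.

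### 4.3 Completeness

For a satisfying assignment $z$, take $W_K$ and $W_V$ as in Lemma 7, and take $W_Q=(0,0,(\log2)z^\top)$. The tokens $o$ and $o'$ have values $0$ and $1$.

In a literal sample, either all values vanish, or the first two tokens have opposite values and equal scores. In a clause sample, all values vanish. In a unit sample, the values $\gamma$ and $-2\gamma$ receive weights in the ratio $2:1$. Every target is matched exactly, which proves Theorem 2.

## 5 Concluding remarks

In the worst case, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomially many extra heads do not make a single attention layer with a linear readout easy to train. Two questions remain.

**The two-token threshold.** We do not know whether $c_0$ can be taken arbitrarily close to one, or whether the two-token yes-case can be made exact.

**Short token entries.** In both reductions, the bit length of a token grows with the head budget. It is open whether hardness against every polynomial number of heads holds for tokens over a fixed alphabet.

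## A The sampling lemma

We use two published results.

- For a class of sets of VC dimension $v$, a sample of size $\mathrm{poly}(v,1/\alpha)$ estimates all their probabilities to within $\alpha$, with probability at least $0.9$ (Vapnik & Chervonenkis, 1971).
- Suppose a class has $k$ real parameters, and membership can be decided with $q$ arithmetic operations, comparisons and exponentiations. Then its VC dimension is $O(k^2q^2)$ (Karpinski & Macintyre, 1997; Anthony & Bartlett, 1999, Theorem 8.14).

*Proof of Lemma 1.* Sample $S$ uniformly from $(\tau\mathbb Z\cap[-1,1])^D$. Condition on all coordinates except one where $|u_i|$ is largest. The slab in (S) then contains at most two grid values, so it has probability at most $\tau$. Slabs have VC dimension $O(D)$. Apply the first result with $\alpha=\tau$.

Sample $T$ uniformly from $2^{-3H}\mathbb Z\cap[1,2]$. After clearing denominators, Rolle's theorem shows that each of $f\pm1$ is identically zero or has $O(2^H)$ zeros. Thus $\{|f|>1\}$ is a union of $O(2^H)$ intervals, and its grid probability is within $O(2^{-2H})$ of its measure in $[1,2]$. These sets have VC dimension $O(H^4)$. Apply the first result with $\alpha=1/(2H)$. □

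## B Proof of the Plateau Lemma

An *exponential polynomial* is a function $E(t)=\sum_jP_j(t)e^{\lambda_jt}$, with nonzero real polynomials $P_j$ and distinct real exponents $\lambda_j$. Its *order* is $\sum_j(1+\deg P_j)$. By Rolle's theorem, a nonzero exponential polynomial has fewer real zeros than its order.

We use the following consequence of the change-of-variables formula. If a piecewise smooth function $u$ takes each value at most $k$ times, then for any interval $\mathcal I$ and any $y>0$,

$$\mathrm{meas}\{t:u(t)\in\mathcal I,\ |u'(t)|\ge y\}\le k|\mathcal I|/y.\tag{8}$$

### B.1 Logarithmic derivatives

**Lemma 9.** *Let $E\ne0$ have order at most $M$ and all exponents at most $b$. For $y>0$, the set where $E'/E>b+y$ has measure at most $4M^3/y$. If instead all exponents are at least $b$, the same bound holds for the set where $E'/E<b-y$.*

*Proof.* The second claim follows from the first by reflection. For the first, multiply by $e^{-bt}$ to make $b=0$. We may assume that the order is exactly $M$.

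List the exponents with multiplicity as $\lambda_1,\dots,\lambda_M$. Put $E_0=E$ and $E_j=E_{j-1}'-\lambda_jE_{j-1}$. For $j<M$, put $\ell_j=E_j'/E_j$. Then $\ell_{M-1}=\lambda_M\le0$. Outside a finite set,

$$\ell_j=\ell_{j-1}+\frac{\ell_{j-1}'}{\ell_{j-1}-\lambda_j}.$$

If $\ell_0(t)>y$, there is a first $j$ with $\ell_j(t)<(1-\frac1{2M})\ell_{j-1}(t)$. At this point,

$$\ell_{j-1}\ge y/2,\qquad -\ell_{j-1}'\ge\ell_{j-1}^2/(2M).$$

So $u=1/\ell_{j-1}$ lies in $(0,2/y]$ and has $u'\ge1/(2M)$. Being nonconstant, $u$ takes each value $c$ fewer than $M$ times, since $E_{j-1}-cE_{j-1}'$ is nonzero and has order at most $M$. By (8), each $j$ accounts for measure at most $4M^2/y$. □

### B.2 Removing the tails of the fast terms

Let $f$ be as in Lemma 2, and divide it by $N$. By (T), the bound $|f|\le1$ holds on at least a $1-1/H$ fraction of each dyadic interval $[2^\nu,2^{\nu+1}]\subset[1,\Lambda]$. Put $M=2^{H+1}$.

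Each fast gate $u_h(t)=c_h+\lambda_ht$ has constant sign on $[1,\Lambda]$. Let $\bar f$ be obtained from $f$ by replacing $\sigma(u_h)$ in each fast term with the corresponding constant $0$ or $1$. Then $\bar f(0)=f_*$.

Write $\bar f=E_0/D_0$, where

$$D_0(t)=\prod_{\text{slow}}\frac{1+e^{-c_h-\lambda_ht}}{1+e^{-c_h}}.$$

The exponential polynomial $E_0$ has order at most $M$ and exponents of magnitude at most $H/\Lambda^2$. Each factor of $D_0$ is a convex combination of $1$ and $e^{-\lambda_ht}$. Hence $1/2\le|D_0|\le2$ on the complex disc $|t|\le\Lambda$.

On $[1,\Lambda]$, the difference $f-\bar f$ is a sum of tails

$$\pm(a_h+a_h't)\,\frac{e^{-|u_h(t)|}}{1+e^{-|u_h(t)|}}.$$

Split them according to the sign of the slope of the affine function $-|u_h|$, and put each group over a common denominator. This gives

$$f=E_0/D_0+E_+/D_++E_-/D_-,\qquad 1\le D_\pm\le2.$$

Here $E_\pm$ have order at most $M$. The exponents of $E_+$ are at least $\Lambda$, and those of $E_-$ are at most $-\Lambda$.

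Let $E$ be a nonzero member of $\{E_+,E_-\}$, and let $\tilde E$ be another nonzero member of $\{E_+,E_-,E_0,1\}$. Their ranges of exponents are separated by at least $\Lambda-1$. Lemma 9 with $y=\Lambda/4$ shows that $\log|E/\tilde E|$ has derivative of magnitude at least $\Lambda/4$ outside a set of measure $O(M^3/\Lambda)$. This function takes each value at most $4M$ times.

By (8), there is a set $Z$ of measure $O(M^3/\Lambda)\le2^{-H}$ outside which every such pair differs in magnitude by a factor of at least $e^{2H}$.

Take $t\in[1,\Lambda]\setminus Z$ with $|f(t)|\le1$, and put $x=\max(|E_+|,|E_-|)$. Suppose $x\ge\max(|E_0|,1)$. Then $x$ exceeds each of the other three magnitudes by the factor $e^{2H}$. This gives $|f|\ge(\frac12-3e^{-2H})x>1$, a contradiction. Therefore $x\le e^{-2H}\max(|E_0|,1)$, and so $|f-\bar f|\le2e^{-2H}\max(2|\bar f|,1)$. It follows that

$$|\bar f(t)|\le2,\qquad |f(t)-\bar f(t)|\le8e^{-2H}.\tag{9}$$

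### B.3 The remaining part is nearly constant

Put $\psi=E_0/4$. By (9), $|\psi|\le1$ on at least a quarter of each interval $[2^{j-1},2^j]$ with $1\le j\le30H$. Define

$$W_j=\max\Big(1,\ \max_{t\in\mathbb C,\ |t|\le2^j}|\psi(t)|\Big).$$

We first prove a form of the classical two-constants inequality:

$$W_j\le4\sqrt{W_{j+14}}\qquad(1\le j\le30H).\tag{10}$$

Rescale the disc of radius $2^j$ to the unit disc. Put $R=2^{14}$ and $W=W_{j+14}$. Let $k\ge0$ be least with $R^{k+1}\ge2W$, so that $R^k\le2W$. By Cauchy's estimates, the degree-$k$ Taylor polynomial of $\psi$ is within $1$ of $\psi$ on the unit disc.

The closed subset of $[1/2,1]$ where $|\psi|\le1$ has measure at least $1/8$. It therefore contains $k+1$ points with consecutive gaps at least $1/(8(k+1))$. Lagrange interpolation at these points bounds the Taylor polynomial on the unit disc by

$$2\sum_{i=0}^k\frac{(16(k+1))^k}{i!\,(k-i)!}\le2(32e)^k\le2R^{k/2}\le2\sqrt{2W}.$$

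Since $1+2\sqrt{2W}\le4\sqrt W$, this proves (10).

We also need a crude bound at the largest scale. The function $t\mapsto\psi(\Lambda t)$ has exponents of magnitude at most $H/\Lambda$. Its derivatives at $0$ satisfy a linear recurrence of order at most $M$, whose coefficients have total magnitude at most $(1+H/\Lambda)^M-1\le1$. By Cauchy's estimates, the first $M$ derivatives are bounded by $M!\,W_{30H}$. The recurrence extends this bound to all derivatives. Thus

$$W_{30H+14}\le e^RM!\,W_{30H}.$$

Together with (10), this gives $\log(W_{30H}/16)\le R+\log M!\le2^{2H}$.

Inequality (10) says that $\log(W_j/16)\le\frac12\log(W_{j+14}/16)$. Applying it $2H$ times gives $W_{2H}\le16e$. Hence $\bar f$ is holomorphic and bounded by $352$ on the disc of radius $2^{2H}$. By Schwarz's lemma,

$$|\bar f(t)-f_*|=O(2^{-2H})\qquad(1\le t\le2).$$

Combining this with (9), we have $|f-f_*|\le2^{-H}$ on $[1,2]$ outside a set of measure at most $1/H+2^{-H}$. Finally, $2^H(f-f_*)$ is a ray function with $H+1$ terms. By (T), the bound fails on at most a $3/H$ fraction of $T$. Multiplying back by $N$ proves Lemma 2. □
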